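# How Much Can a Majority Vote Speed Up Best Arm Identification in Linear Bandits?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-budget best arm identification in Gaussian linear bandits when $M$ agents explore independently, each names one arm, and a server returns the most frequent name. Existing guarantees for this vote require each voter to be likely to succeed alone. We determine, up to logarithmic factors, what the vote can achieve in the worst case when the voters are weaker than that. Our algorithm KO-Vote makes the best arm the most likely vote for every budget $T\ge2$. Up to logarithmic factors, its error exponent is at least $M\min\{1,\max\{T\Delta_{\min}^2/K,(T/H)^4\}\}$, where $K$ is the number of arms, $\Delta_{\min}$ is the smallest gap and $H$ is the sum of the inverse squared gaps. We prove a matching lower bound for each term. The number of arms cannot be replaced by the dimension, and the optimal speedup of a vote among identical agents on unstructured instances is $M^{1/4}$.

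## 1 Introduction

In fixed-budget best arm identification, a learner samples $K$ arms a limited number of times and then names the arm it believes to have the largest mean. In a linear bandit the arms are vectors in $\mathbb R^d$ and the means are linear in an unknown parameter. The required budget can then scale with $d$ in place of $K$.

Agrawal and Blanco [1] give two multi-agent algorithms for this problem. In MaLinBAI-Star, a server pools the observations of $M$ agents with $T$ pulls each, and the error probability is at most
$$4\log_2K\,\exp\Big\{-\frac{TM\Delta_{\min}^2}{32d\log_2K}\Big\}.\tag{1.1}$$
In MaLinBAI-Gen, the network is divided into blocks by a dominating set. Each block runs the first algorithm separately, and the server takes a majority vote. The resulting bound, $8\log_2K\exp\{-T\Delta_{\min}^2/(32d\log_2K)\}$, does not improve with the number of voters.

This raises a question. *If no voter has the budget to find the best arm, can a vote still find it, and how many voters does that take?* The best arm needs only more votes than each competitor, so the vote may succeed even when almost every voter is wrong.

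**Related work:** For unstructured bandits, a single agent needs about $H$ pulls, up to logarithmic factors [3, 9]. Hillel et al. [8] show that one communication round gives a speedup of $\sqrt M$ and no more. Their agents send an estimated reward together with a vote. They list the plain majority vote as a baseline with speedup $1$, on the informal ground that each voter must solve the problem with reasonable probability. Tao, Zhang and Zhou [12] treat several rounds and use a vote to amplify a procedure that already succeeds with constant probability. Amiraz, Krauthgamer and Nadler [2] analyze voting by individually unreliable machines for sparse normal means. There every machine observes every coordinate, and no sampling rule has to be designed.

That a large vote selects the most likely individual answer is the jury theorem of List and Goodin [11]. Knockout tournaments are a standard tool for noisy maximization [6, 7], and our equal division of the budget among rounds comes from Sequential Halving [9]. The qualitative fact that stronger players win balanced random tournaments more often goes back to [4, 5]. What we add is a quantitative bound on this advantage, and proofs that no sampling rule does substantially better. Our second lower bound starts from the idea in [8] of hiding two close arms among many poor ones.

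**Main Contributions:**

- We give an algorithm, KO-Vote, whose error probability decays exponentially in $M$ for every arm set, every instance and every $T\ge2$ (Theorem 1). It needs no knowledge of the gaps.
- We show that a vote of weak voters cannot in general use the linear structure. If each voter has budget below about $d/\Delta_{\min}^2$, then $\Omega(K/\Delta_{\min}^2)$ pulls are needed in total, even if the voters use different algorithms (Theorem 2).
- We show that the optimal speedup of a vote among identical voters on unstructured instances is $M^{1/4}$, up to factors polylogarithmic in $K$ (Theorem 3 and Corollary 1). This lies strictly between the values $1$ and $\sqrt M$ in [8].
- We give a four-arm instance on which the error probability of MaLinBAI-Gen tends to one as blocks are added (Proposition 1).

**Notation:** We write $\Phi$ for the standard normal distribution function and $Q=1-\Phi$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive universal constants that may change from line to line.

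## 2 Problem Formulation

The arm set $\mathcal A\subset\mathbb R^d$ has $K\ge2$ elements. Pulling $a$ returns $\mu_a=\langle\theta,a\rangle\in[-1,1]$ plus independent $\mathcal N(0,1)$ noise. The best arm $a^*$ is unique. Put $\Delta_a=\mu_{a^*}-\mu_a$, $\Delta_{\min}=\min_{a\ne a^*}\Delta_a$ and $H=\sum_{a\ne a^*}\Delta_a^{-2}$. Since all gaps are at most $2$,
$$\max\{K/8,\ \Delta_{\min}^{-2}\}\le H\le K\Delta_{\min}^{-2}.\tag{2.1}$$

A *voter* is any randomized adaptive algorithm that makes at most $T$ pulls and outputs an arm. It may represent one agent, or a block of agents with $T$ pulls in total. Unless stated otherwise, the $M$ voters are independent copies of one algorithm, which may depend on $\mathcal A$, $T$ and $M$.

Let $N_a$ be the number of votes for $a$. The event $\mathit{Error}$ is that $N_b\ge N_{a^*}$ for some $b\ne a^*$. Thus ties count as errors. Breaking them uniformly at random lowers the error probability by at most a factor of two.

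### 2.1 Preliminaries

Let $p(a)$ be the probability that a voter outputs $a$. Its *margin* is
$$\gamma=\sqrt{p(a^*)}-\max_{b\ne a^*}\sqrt{p(b)}.$$
The following standard estimate, proved in Appendix A, says that about $\gamma^{-2}$ voters are necessary and sufficient.

**Lemma 1.** *If $\gamma>0$, then*
$$\tfrac14(1-\gamma^2)^{2M}\le\Pr[\mathit{Error}]\le Ke^{-M\gamma^2}.$$
*If $\gamma\le0$, then $\Pr[\mathit{Error}]\ge1/2$.*

## 3 Algorithm for Weak Voters

In KO-Vote, each voter runs a knockout tournament among randomly drawn arms. Every round receives the same budget. Early matches may therefore be little better than coin flips, while late matches are much more accurate.

**Algorithm 1: KO-Vote**

1. **Input:** arm set $\mathcal A$, budget $T\ge2$.
2. Let $L$ be the largest integer with $L2^L\le T$ and $2^L\le4K$. Set $n=\lfloor T/(L2^L)\rfloor$.
3. Each voter independently does the following.
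   - Draw $2^L$ entrants uniformly from $\mathcal A$, with replacement.
   - For $r=1,\dots,L$, pair the remaining entrants in order. Pull each entrant $n2^{r-1}$ times, and keep from each pair the one with the larger sample mean in this round.
   - Send the last remaining arm to the server.
4. The server outputs the arm with the most votes.

Each round uses $n2^L\le T/L$ pulls per voter, so the budget is respected.

**Communication cost:** Each voter sends $\lceil\log_2K\rceil$ bits once. Given any dominating set partition, every agent can act as a voter and each hub can forward its tally. This takes $M$ messages, and Theorem 1 then holds with $M$ equal to the total number of agents.

For the analysis, set
$$\tau=n2^L/4\ge T/(8L),\qquad c_r=\sqrt{\tau2^{r-L}}.$$
In round $r$, an entrant $a$ beats an entrant $b$ with probability $\Phi(c_r(\mu_a-\mu_b))$. Let $p_r$ be the law of the winner of a round-$r$ match, with $p_0$ uniform. The two sides of a match are independent, so
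$$p_r(a)=2p_{r-1}(a)F_r(\mu_a),\qquad F_r(u)=\sum_bp_{r-1}(b)\,\Phi(c_r(u-\mu_b)).\tag{3.1}$$
Each $F_r$ is increasing. Hence $a^*$ maximizes every $p_r$, and $p_r(a^*)\ge1/K$. Define
$$p^*=p_L(a^*),\qquad \varepsilon_r=1-F_r(\mu_{a^*})=\sum_bp_{r-1}(b)Q(c_r\Delta_b)\le\tfrac12,\qquad\lambda_r=-\log(1-\varepsilon_r).$$
Then, for $0\le r\le L$,
$$p^*=2^{L-r}p_r(a^*)\exp\Big\{-\sum_{s>r}\lambda_s\Big\}.\tag{3.2}$$
If $2^L\le2K$, the maximality of $L$ gives $T<(L+1)2^{L+1}\le4L2^L$. Therefore
$$2^L>2K\quad\text{or}\quad n\le3.\tag{3.3}$$

**Lemma 2.** *We have $1/p^*\le2+10H/\tau$.*

This lemma says that the best arm wins with probability at least of order $\min\{1,\tau/H\}$. The next one says that a round in which the best arm risks elimination also separates it from every competitor.

**Lemma 3.** *Let $S=\sum_{r=1}^L\lambda_r\min\{1,c_r\Delta_{\min}\}$. Then $\gamma\ge\frac15\sqrt{p^*}\min\{1,S\}$.*

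Both lemmas are proved in Appendix B.

**Theorem 1.** *For every arm set, instance and budget $T\ge2$, KO-Vote has a positive margin, with*
$$\gamma^2\ge c\,\Gamma,\qquad\Gamma=\min\Big\{1,\ \max\Big\{\frac{T\Delta_{\min}^2}{K\log K},\ \Big(\frac{T}{H\log K}\Big)^4\Big\}\Big\}.$$
*Consequently $\Pr[\mathit{Error}]\le K\exp\{-cM\Gamma\}$.*

*Proof.* First consider the final round. The term $b=a^*$ in $\varepsilon_L$ gives $\lambda_L\ge\varepsilon_L\ge p_{L-1}(a^*)/2\ge p^*/4$. By Lemma 3, Lemma 2 and (2.1),
$$\gamma^2\ge c\,(p^*)^3\min\{1,\tau\Delta_{\min}^2\}\ge c\min\{1,\tau/H\}^4.$$

For the other term, let $\lambda^\circ=-\log\Phi(\sqrt6)\in(0,\log2)$. We claim that $\sum_r\lambda_r\ge\lambda^\circ$. If $2^L>2K$, this follows from (3.2) with $r=0$, because $p^*\le1$. Otherwise $n\le3$ by (3.3). Then $c_1\Delta_b\le\sqrt6$ for every $b$, so $\lambda_1\ge\lambda^\circ$.

Let $r$ be the largest index with $\sum_{s\ge r}\lambda_s\ge\lambda^\circ$. Then $\sum_{s>r}\lambda_s<\log2$, and (3.2) gives $p^*\ge2^{L-r}/(2K)$. Equivalently,
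$$c_r^2\ge\frac{\tau}{2Kp^*}.$$
Since $c_s$ increases with $s$, we have $S\ge\lambda^\circ\min\{1,c_r\Delta_{\min}\}$. Thus
$$\gamma^2\ge c\min\Big\{p^*,\frac{\tau\Delta_{\min}^2}K\Big\}\ge c\min\Big\{1,\frac{\tau\Delta_{\min}^2}K\Big\},$$
where the last step uses Lemma 2 and $H\le K\Delta_{\min}^{-2}$. Finally $\tau\ge cT/\log K$, and Lemma 1 gives the error bound. ∎

## 4 Lower Bounds for Arbitrary Voters

Theorem 1 has $K$ where the pooled bound (1.1) has $d$. We first show that this loss is forced by the vote.

**Theorem 2.** *Let $K\ge8$, $0<\Delta\le1/2$ and $d\ge24\log^2K\cdot\max\{1,T\Delta^2\}$. There are $K$ unit vectors in $\mathbb R^d$ for which the following statements hold.*

*(a) Every voter with budget $T$ has $\gamma\le C\sqrt{T\Delta^2/K}$ on some instance with $\Delta_{\min}\ge\Delta$.*

*(b) For any independent voters, possibly different, with budgets $T_1,\dots,T_M\le T$, some instance with $\Delta_{\min}\ge\Delta$ has*
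$$\Pr[\mathit{Error}]\ge\frac12-C\sqrt{\frac{\Delta^2\sum_iT_i}{K}}.$$

The proof, in Appendix C, uses nearly orthogonal arms. For a weak voter, the information about an arm carried by the other arms has little effect on how often it votes for that arm.

Next we show that the fourth power in Theorem 1 is also necessary.

**Theorem 3.** *There is a constant $C_0$ with the following property. Let $\mathcal A$ be the standard basis of $\mathbb R^K$, and let $C_0\log^3K\le T\le K/(C_0\log K)$. For every voter there is an instance with $\Delta_{\min}=K^{-1/2}$ and $K\le H\le6K$ on which either $\gamma\le0$ or*
$$\gamma^2\le C\Big(\frac{T\Delta_{\min}^2}{K}\log^2K+\Big(\frac TH\Big)^4\log K\Big).$$

The proof is in Appendix D. Its idea is as follows. Put $q=T/K$. A voter meets both of two close top arms with probability about $q^2$, and its comparison of them has bias about $\sqrt q$. Each of the two arms receives a share of about $q$ of the votes, so $\gamma^2\approx(q^{5/2})^2/q=q^4$.

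A voter might try to reduce the noise by voting for a good arm only after such a comparison. But then about $1/q$ tied suboptimal arms would each outvote a single better arm. The proof adds layers of tied arms to rule out every strategy of this kind.

**Corollary 1.** *(a) Let $0<\delta\le1/2$, $T\ge2$ and $M\ge C\log(K/\delta)$. KO-Vote has error probability at most $\delta$ whenever*
$$T\ge C\log K\cdot\min\Big\{\frac{K\log(K/\delta)}{M\Delta_{\min}^2},\ H\Big(\frac{\log(K/\delta)}M\Big)^{1/4}\Big\}.$$
*(b) Let $K\ge C$ and $\log^3K\le M\le K$. If a vote of $M$ identical voters has error probability at most $1/8$ on all standard-basis instances with $K\le H\le6K$, then*
$$T\ge\frac{cK}{(M\log K)^{1/4}}.$$

*Proof.* Part (a) rearranges Theorem 1. For (b), it suffices to rule out $T=\lfloor c_1K/(M\log K)^{1/4}\rfloor$ for a small constant $c_1$, since a voter may leave pulls unused. For large $K$ this value lies in the range of Theorem 3. On the instance given there, either $\gamma\le0$ or
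$$M\gamma^2\le C\big(c_1K^{-1/4}\log^2K+c_1^4\big)\le1/5.$$
In both cases Lemma 1 gives $\Pr[\mathit{Error}]\ge\frac14(1-\frac25)>\frac18$. ∎

***Remark:*** *Let $24\log^2K\le d\le K$ and $M\ge C\log K$, and consider all arm sets and instances with $\Delta_{\min}\ge\Delta$, for small $\Delta$. Combine Theorem 2(b), Corollary 1(a) and the single-agent case of (1.1). Up to factors polylogarithmic in $K$, the budget per voter needed for error probability $1/8$ is*
$$\min\{d,\ K/M\}\,/\,\Delta^2.$$
*Pooling achieves $d/(M\Delta^2)$. A vote, in the worst case, gives no polynomial speedup until there are about $K/d$ voters.*

## 5 An Example

The choice of local algorithm matters. With the one used in [1], adding voters can drive the error probability to one.

**Proposition 1.** *Let $\mathcal A=\{e_1,e_2,e_2/2,0\}\subset\mathbb R^2$, and let $T\ge40$ be divisible by $4$. Run MaLinBAI-Gen with exact G-optimal designs and $M$ blocks of one agent each. There is an instance with $\Delta_{\min}=1/(25\sqrt T)$ on which it returns a suboptimal arm with probability tending to one as $M\to\infty$.*

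*Proof.* Each block runs two rounds. A round spends $T/2$ pulls on the G-optimal design of the active arms and keeps the better half, according to least squares on that round's data.

First take $\theta_0=(6/\sqrt T)(1,1)$, so that $e_1$ and $e_2$ are tied. The first round pulls each of them $T/4$ times. After scaling, the four estimated means are $X,Y,Y/2,0$, where $X,Y$ are independent $\mathcal N(3,1)$ variables. There are three cases.

- If $Y>0$ and $X>Y/2$, the final is between $e_1$ and $e_2$, and it is fair.
- If $Y>0$ and $X<Y/2$, the final is between $e_2$ and $e_2/2$, and $e_2$ wins with probability at least $1/2$.
- The event $Y<0$ has probability $Q(3)$.

Since $\Pr[X<Y/2]=Q(3/\sqrt5)>0.089$ and $Q(3)<0.0014$,
$$p(e_2)-p(e_1)\ge\tfrac12\big(Q(3/\sqrt5)-Q(3)\big)-Q(3)>0.04.$$

Now take $\theta=\theta_0+e_1/(25\sqrt T)$, so that $e_1$ is best. By Lemma 4 below, every probability changes by at most $0.02$. Hence $p(e_2)>p(e_1)$ still holds, and the law of large numbers completes the proof. ∎

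This does not contradict the bound in [1], which exceeds one on this instance.

## 6 Conclusion and Future Work

A majority vote can identify the best arm even when each voter almost always fails, and a knockout tournament is a nearly optimal way to cast the votes. Compared with pooling, the vote pays two prices. The number of arms replaces the dimension, and the speedup relative to $H$ falls from $M$ to $M^{1/4}$.

Our upper and lower bounds differ by logarithmic factors. Theorem 3 assumes identical independent voters, and we do not know whether coordinated voters can beat the fourth root. It would also be useful to extend Theorem 1 beyond Gaussian noise of equal variance.

## Appendix A: Technical Lemmas

A voter can be run against any vector of means $\mu\in\mathbb R^{\mathcal A}$, linear or not. Let $P_\mu$ be the law of its run, and let $T_a$ be its number of pulls of $a$. Write $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

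**Lemma 4** (standard; see [10, Chapters 14–15] and [13, Chapter 2]). *We have*
$$\mathrm{KL}(P_\mu,P_{\mu'})=\tfrac12\sum_a\mathbb E_\mu[T_a](\mu_a-\mu'_a)^2.$$
*For any two laws, $\mathrm{TV}^2\le h^2\le\mathrm{KL}$ and $\mathrm{TV}^2\le\mathrm{KL}/2$. The quantity $h^2$ is subadditive over products and does not increase when outcomes are merged. Every event $E$ satisfies $P(E^c)+P'(E)\ge\frac12\big(\int\sqrt{dP\,dP'}\big)^2$.*

We also need a comparison that remains accurate for rare events.

**Lemma 5.** *Let $P=P_\mu$ and $P'=P_{\mu'}$, with $T\|\mu-\mu'\|_\infty^2\le\sigma^2$. Suppose $\ell\ge2$ and $\sigma^2\ell\le1$. Then every event $E$ satisfies*
$$\big(\sqrt{P'(E)}-\sqrt{P(E)}\big)^2\le C\sigma^2\ell\,\big(P(E)+e^{-\ell}\big),$$
$$|P'(E)-P(E)|\le C\sigma\sqrt\ell\,\big(P(E)+e^{-\ell}\big).$$

*Proof.* Write $dP'/dP=e^Z$, with $Z=X-\frac12\sum_t\delta_t^2$ and $X=\sum_t\delta_t\xi_t$. Here $\xi_t$ is the noise under $P$, and $\delta_t$ is the difference of means at the arm pulled at time $t$. The $\delta_t$ are predictable and $\sum_t\delta_t^2\le\sigma^2$, so $\mathbb Ee^{sX}\le e^{s^2\sigma^2/2}$ for all real $s$. With norms taken under $P$, it follows that
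$$\|Z\|_{4\ell}\le C\sigma\sqrt\ell,\qquad\|e^{Z/2}\|_{4\ell}\le e^{\ell\sigma^2/2}\le\sqrt e.$$
Since $|e^{Z/2}-1|\le\frac12|Z|(1+e^{Z/2})$, Cauchy–Schwarz gives $\|e^{Z/2}-1\|_{2\ell}\le C\sigma\sqrt\ell$. The triangle inequality in $L^2$ and Hölder's inequality then give
$$\big(\sqrt{P'(E)}-\sqrt{P(E)}\big)^2\le\mathbb E\big[(e^{Z/2}-1)^2\mathbf 1_E\big]\le C\sigma^2\ell\,P(E)^{1-1/\ell}.$$
Considering $u\ge e^{-\ell}$ and $u<e^{-\ell}$ separately shows that $u^{1-1/\ell}\le e(u+e^{-\ell})$. This proves the first bound. The second follows from $|u'-u|\le2\sqrt u\,|\sqrt{u'}-\sqrt u|+(\sqrt{u'}-\sqrt u)^2$. ∎

*Proof of Lemma 1.* Suppose $\gamma>0$ and fix $b\ne a^*$. Chernoff's bound gives
$$\Pr[N_b\ge N_{a^*}]\le\inf_{s\ge0}\big(1+p(b)(e^s-1)+p(a^*)(e^{-s}-1)\big)^M=\Big(1-\big(\sqrt{p(a^*)}-\sqrt{p(b)}\big)^2\Big)^M.$$
A union bound over $b$ gives the upper bound.

For the lower bound, let $b$ be the most likely suboptimal arm, and let $p'$ be $p$ with the masses of $a^*$ and $b$ exchanged. Then $\sum_a\sqrt{p(a)p'(a)}=1-\gamma^2$. Apply the last part of Lemma 4 to the $M$-fold products and $E=\{N_{a^*}>N_b\}$. Both $P(E^c)$ and $P'(E)$ are at most $\Pr[\mathit{Error}]$, which gives the claim.

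If $\gamma\le0$, some $b\ne a^*$ has $p(b)\ge p(a^*)$. Conditioning on $N_b+N_{a^*}$ shows that $\Pr[N_b\ge N_{a^*}]\ge1/2$. ∎

## Appendix B: Missing Proofs of Section 3

### B.1 Proof of Lemma 2

Let $u_r=2^{r-L}$ and $m_r=p_r(a^*)/u_r$. Then $m_0=2^L/K$, $m_L=p^*$ and $m_r=m_{r-1}(1-\varepsilon_r)$. Since $\varepsilon_r\le1/2$ and $a^*$ maximizes $p_{r-1}$,
$$\frac1{m_r}-\frac1{m_{r-1}}\le\frac{2\varepsilon_r}{m_{r-1}}\le u_r\sum_bQ(c_r\Delta_b).$$
Sum over $r$. The arm $b=a^*$ contributes $\sum_ru_r/2\le1$. For $b\ne a^*$, use $Q(z)\le\frac12e^{-z^2/2}$ and $u_r/2=u_r-u_{r-1}$ to get
$$\sum_ru_rQ(c_r\Delta_b)\le\sum_r(u_r-u_{r-1})e^{-\tau\Delta_b^2u_r/2}\le\int_0^\infty e^{-\tau\Delta_b^2u/2}\,du=\frac2{\tau\Delta_b^2}.$$
Hence $1/p^*\le K/2^L+1+2H/\tau$. By (3.3), either $K/2^L<1/2$ or $\tau\le2^L$. In the second case, (2.1) gives $K/2^L\le8H/\tau$. ∎

### B.2 Proof of Lemma 3

The function $Q$ is log-concave, so $Q(z-s)/Q(z)$ is nondecreasing in $z$ for $s\ge0$. For $z,s\ge0$ this gives
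$$Q(z-s)\ge2\Phi(s)Q(z)\ge\big(1+\tfrac12\min\{1,s\}\big)Q(z).$$
Put $w_r=\min\{1,c_r\Delta_{\min}\}$. For $a\ne a^*$,
$$1-F_r(\mu_a)\ge\sum_bp_{r-1}(b)\,Q(c_r\Delta_b-c_r\Delta_{\min})\ge(1+w_r/2)\,\varepsilon_r.$$
Since $\varepsilon_r/(1-\varepsilon_r)\ge\lambda_r$,
$$\frac{F_r(\mu_a)}{F_r(\mu_{a^*})}\le1-\frac{w_r}2\cdot\frac{\varepsilon_r}{1-\varepsilon_r}\le e^{-w_r\lambda_r/2}.$$
Multiplying over $r$ in (3.1) gives $p_L(a)\le p^*e^{-S/2}$. Therefore $\gamma\ge\sqrt{p^*}(1-e^{-S/4})\ge\frac15\sqrt{p^*}\min\{1,S\}$. ∎

## Appendix C: Proof of Theorem 2

Let $\alpha=\sqrt{6\log K/d}\le1/2$. Draw $K$ independent uniform vectors from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, a given pair has $|\langle a,b\rangle|>\alpha$ with probability at most $2K^{-3}$. So there is a set $\mathcal A$ of $K$ unit vectors with $|\langle a,b\rangle|\le\alpha$ for all $a\ne b$.

For $a\in\mathcal A$, the instance $\theta_a=2\Delta a$ has best arm $a$, gaps at least $\Delta$ and means in $[-1,1]$. Fix a voter with budget $t\le T$. Let $p^a$ be the law of its vote under $\theta_a$, and $p^0$ the law under $\theta=0$. Lemma 4 gives
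$$\sum_b\Big(\sqrt{p^a(b)}-\sqrt{p^0(b)}\Big)^2\le2t\Delta^2\qquad\text{for every }a.\tag{C.1}$$
We claim that also
$$\sum_a\Big(\sqrt{p^a(a)}-\sqrt{p^0(a)}\Big)^2\le Ct\Delta^2.\tag{C.2}$$

To see this, let $\tilde p_a$ be the probability of voting for $a$ when $a$ has mean $2\Delta$ and all other arms have mean zero. By Lemma 4,
$$\sum_a\Big(\sqrt{\tilde p_a}-\sqrt{p^0(a)}\Big)^2\le2\Delta^2\sum_a\mathbb E_0[T_a]\le2t\Delta^2.$$
In particular, $\sum_a\tilde p_a\le2+4t\Delta^2$.

These auxiliary means differ from those of $\theta_a$ by at most $2\Delta\alpha$. Take $\sigma^2=4t\Delta^2\alpha^2$ and $\ell=\log K$. The assumption on $d$ gives $\sigma^2\ell\le\min\{1,t\Delta^2\}$. By Lemma 5,
$$\sum_a\Big(\sqrt{p^a(a)}-\sqrt{\tilde p_a}\Big)^2\le C\min\{1,t\Delta^2\}(3+4t\Delta^2)\le Ct\Delta^2.$$
The last two displays prove (C.2).

Now let $(a,b)$ be a uniformly random ordered pair of distinct arms, and put
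$$D=\Big(\sqrt{p^a(a)}-\sqrt{p^0(a)}\Big)^2+\Big(\sqrt{p^a(b)}-\sqrt{p^0(b)}\Big)^2.$$
By (C.1) and (C.2), $\mathbb ED\le Ct\Delta^2/K$.

**Part (a).** The margin on $\theta_a$ is at most $\sqrt{p^0(a)}-\sqrt{p^0(b)}+\sqrt{2D}$. The first two terms cancel in expectation. Hence some $\theta_a$ has margin at most $C\sqrt{t\Delta^2/K}$.

**Part (b).** Record only whether the vote is $a$, $b$ or neither. Let $h^2(a,b)$ be the squared Hellinger distance between the laws of this record under $\theta_a$ and under $0$. Put $u=p^0(a)+p^0(b)$ and $u'=p^a(a)+p^a(b)$. The triangle inequality in $\mathbb R^2$ gives $(\sqrt u-\sqrt{u'})^2\le D$. If $u\le1/2$, then
$$\big(\sqrt{1-u}-\sqrt{1-u'}\big)^2\le2(u-u')^2\le8D,$$
so $h^2(a,b)\le9D$.

Since $\mathbb Eu=2/K$, the event $u>1/2$ has probability at most $4/K$. On that event we use $h^2(a,b)\le2t\Delta^2$, from (C.1). Altogether, $\mathbb Eh^2(a,b)\le Ct\Delta^2/K$.

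Apply this to voter $i$ with $t=T_i$. The event $\{N_a>N_b\}$ depends only on the records. By Lemma 4 and Jensen's inequality,
$$\mathbb E\Pr\nolimits_{\theta_a}[N_a>N_b]\le\mathbb E\Pr\nolimits_0[N_a>N_b]+C\sqrt{\Delta^2\textstyle\sum_iT_i/K}.$$
The first term on the right is at most $1/2$, because $(a,b)$ and $(b,a)$ have the same law. Success on $\theta_a$ requires $N_a>N_b$, which proves (b). ∎

## Appendix D: Proof of Theorem 3

Take $C_0$ large, which also forces $K$ to be large. Set
$$q=\frac TK,\quad\Delta=K^{-1/2},\quad k=\lceil\log_2K\rceil,\quad j=\Big\lfloor\frac K{8(T+1)}\Big\rfloor,\quad m=\Big\lfloor\frac{\sqrt K}{4k}\Big\rfloor.$$
Then $j\ge\max\{2,c/q\}$, $m\ge\sqrt K/(8k)\ge1$ and $T\ge2k^3$.

Let $\mathcal T$ be the random set of arms that the voter pulls or votes for, so $|\mathcal T|\le T+1$. We use the following fact repeatedly.

**(F)** If two mean vectors agree outside a set $J$ of arms, they give the same probability to every event contained in $\{\mathcal T\cap J=\emptyset\}$.

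**Step 1: choosing a background.** For $0\le i\le k$, let $\mathcal B_i$ be the set of vectors in $[0,\frac12+\frac i{2k}]^K$ with at most $ij$ nonzero entries. Define
$$v_i=\max_{\theta\in\mathcal B_i}\max_aP_\theta(\text{vote }a).$$
The maximum is attained, since $\mathcal B_i$ is compact and the probabilities are continuous by Lemma 4.

We have $1/K\le v_i\le1$ for all $i$, so some $i<k$ satisfies $v_{i+1}\le2v_i$. Fix this $i$ and write $v=v_i$. Choose $\theta^\circ\in\mathcal B_i$ and an arm $z$ with $P_{\theta^\circ}(\text{vote }z)=v$. Let
$$U=\{x:\ \theta^\circ_x=0,\ \ P_{\theta^\circ}(\text{vote }z,\ x\in\mathcal T)\le v/4\}.$$
Note that $z\notin U$. The probabilities in this definition sum over $x$ to at most $(T+1)v$. Hence
$$|U|\ge K-kj-4(T+1)\ge K/2+2.$$

**Step 2: planting two arms.** Let $\beta_s=\frac12+\frac{2i+1}{4k}+s\Delta$ for $0\le s\le m$. For distinct $x,y\in U$, let $P^{xy}_{s,t}$ be the law obtained from $\theta^\circ$ by raising $x$ to $\beta_s$ and $y$ to $\beta_t$. All these mean vectors lie in $\mathcal B_{i+1}$.

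The hard instances are those of the laws $P^{xy}_{s+1,s}$ with $s<m$. In each of them the best arm is $x$, and $y$ has gap $\Delta$. Arms of mean zero have gap at least $1/2$. The remaining arms, at most $kj$ of them, have gap at least $1/(4k)\ge\Delta$. Thus $\Delta_{\min}=\Delta$ and
$$K\le H\le K+4K+16k^3j\le6K.$$

Let $\gamma$ be the smallest margin over these instances. We may assume $\gamma>0$. By (F) and the definition of $U$, the arm $z$ still receives the vote with probability at least $v/2$. Since the margin is positive, so does $x$. Therefore
$$P^{xy}_{s+1,s}(\text{vote }x)-P^{xy}_{s+1,s}(\text{vote }y)\ge\gamma\sqrt{v/2}.\tag{D.1}$$

Also, by (F),
$$v/2\le P^{xy}_{s+1,s}(\text{vote }x)\le P_{\theta^\circ}(\mathcal T\cap\{x,y\}\ne\emptyset).$$
The average of the right side over $x,y$ is at most $2(T+1)/|U|$. Hence
$$v\le16q.\tag{D.2}$$

**Step 3: splitting the votes.** With $\mathbb E$ denoting the average over ordered pairs of distinct $x,y\in U$, define
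$$G(s)=\mathbb E\,P^{xy}_{s,t}(\text{vote }x,\ y\notin\mathcal T),\qquad W(s,t)=\mathbb E\,P^{xy}_{s,t}(\text{vote }x,\ y\in\mathcal T).$$
By (F), $G(s)$ does not depend on $t$. Moreover $0\le G(s)\le v_{i+1}\le2v$. Average (D.1), exchanging the names of $x$ and $y$ in its second term. This gives
$$\gamma\sqrt{v/2}\le G(s+1)-G(s)+W(s+1,s)-W(s,s+1).\tag{D.3}$$

**Step 4: a layer of tied arms bounds $W$.** Draw distinct $x,y_2,\dots,y_j$ uniformly from $U$, and raise all of them to $\beta_s$. The resulting vector lies in $\mathcal B_{i+1}$, so $x$ receives the vote with probability at most $2v$. The events
$$E_l=\big\{\text{vote }x,\ \ \mathcal T\cap\{y_2,\dots,y_j\}=\{y_l\}\big\},\qquad2\le l\le j,$$
are disjoint. By (F), $E_l$ has the same probability under this vector as under $P^{xy_l}_{s,s}$.

Under $P^{xy_l}_{s,s}$, and given $(x,y_l)$, the other $j-2$ labels are independent of the run. They all avoid $\mathcal T$ with probability at least $1-j(T+1)/(|U|-2)\ge3/4$. Averaging and summing over $l$ gives $2v\ge\frac34(j-1)W(s,s)$, so
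$$W(s,s)\le6v/j.$$

Now apply Lemma 5 with base law $P^{xy}_{s,s}$, $\sigma^2=T\Delta^2=q$ and $\ell=2\log K$. The condition $q\ell\le1$ holds by the assumption on $T$. Since $e^{-\ell}=K^{-2}\le v/j$,
$$W(s+1,s)-W(s,s+1)\le C\sqrt{q\log K}\;\frac vj.\tag{D.4}$$

**Step 5: telescoping.** Average (D.3) over $s=0,\dots,m-1$ and use (D.4):
$$\gamma\sqrt{v/2}\le\frac{2v}m+C\sqrt{q\log K}\;\frac vj.$$
By (D.2) and the lower bounds on $m$ and $j$,
$$\gamma^2\le Cv\Big(\frac1{m^2}+\frac{q\log K}{j^2}\Big)\le C\Big(\frac{q\log^2K}K+q^4\log K\Big).$$
Finally, $q=T\Delta_{\min}^2$ and $q\le6T/H$. ∎
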